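# A RATE OF METASTABILITY FOR HALPERN-TYPE ITERATIONS OF BREGMAN STRONGLY NONEXPANSIVE OPERATORS, WITH A MATCHING LOWER BOUND IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a new rate of metastability for the Halpern-type iteration of a family of uniformly Bregman strongly nonexpansive maps. It holds under the hypotheses of a theorem of Pischke and Kohlenbach, with uniform Fréchet differentiability removed and their uniform NST condition relaxed. Their rate is a nested recursion. Ours alternates the counterfunction with an explicit gap function only $\lfloor b/\rho(\varepsilon/2)\rfloor$ times, where $b$ bounds the Bregman distance from a common fixed point to the anchor and $\rho$ is a modulus of consistency. For classes of strongly nonexpansive families in Hilbert spaces, we prove a lower bound with exactly the same number of iterations and, up to constants depending on $\varepsilon$, the same gap function. This bound requires regular parameters such as $\alpha_n=(n+2)^{-\beta}$ with $0<\beta\le1$, sufficiently large nondecreasing counterfunctions, and $4/\varepsilon^2\notin\mathbb N$. In a firmly nonexpansive case where the earlier rate is a tower of exponentials, the best possible rate turns out to be doubly exponential in $\varepsilon^{-2}$.

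**Keywords:** Halpern iteration, Bregman distances, strongly nonexpansive mappings, metastability, lower bounds

**MSC2010 Classification:** 47J25, 47H09, 03F10.

## 1. Introduction

Halpern's iteration [9] approximates a fixed point of a map by pulling each iterate towards an anchor $u$. For strongly nonexpansive maps in suitable Banach spaces, the conditions $\alpha_n\to0$ and $\sum\alpha_n=\infty$ on its parameters suffice for strong convergence [15]. Corresponding results for a Bregman distance $D_f$ are due to Aoyama, Kimura and Kohsaka [1], for the squared norm, and to Suantai, Cho and Cholamjiak [17]. The iteration of a family $(T_n)$ is then given by
$$(*)\qquad \nabla f x_{n+1}=\alpha_n\nabla f u+(1-\alpha_n)\nabla f T_nx_n .$$
Uniform rates of convergence are unavailable in this generality. One therefore asks for a rate of metastability in the sense of Tao [18], which bounds an $n$ such that the iterates vary by less than $\varepsilon$ on $[n,n+g(n)]$, for a given counterfunction $g$.

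For one nonexpansive map in a Hilbert space, such rates go back to Kohlenbach [10]; see Dumitru and Leuştean [8] for a recent extension. For resolvent families under the two conditions on $(\alpha_n)$ alone, rates were extracted by Kohlenbach [11] and Sipoş [16] from proofs using Maingé's subsequence lemma [13]. By the same route, Pischke and Kohlenbach [14, Theorem 6.9] obtained a rate for $(*)$, which to our knowledge is the best one available. They assume that $f$ is uniformly Fréchet differentiable and totally convex on bounded sets, that the maps are uniformly Bregman strongly nonexpansive, and that a uniform NST condition holds. Their bound has two nested recursions, so that the number of applications of $g$ itself depends on $g$.

In this paper we show, under weaker hypotheses, that
$$\Phi(\varepsilon,g)=(G\circ\widetilde g)^{(k)}(G(0)),\qquad \widetilde g(n)=n+g(n),\qquad k=\lfloor b/\rho(\varepsilon/2)\rfloor,$$
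is a rate of metastability (Theorem 4.4). Here $b\ge D_f(p_0,u)$ for a common fixed point $p_0$, $\rho$ is a modulus of consistency for $f$, and the explicit gap function $G$ does not depend on $g$. The function $f$ need only be Gâteaux differentiable, with a gradient bounded on bounded sets. We keep the quantitative quasi-nonexpansivity used in [14], but require strong nonexpansivity only at $p_0$. The NST condition is relaxed so as to admit intermittent controls of countably many maps. A closedness assumption used in [14] to identify the limit also turns out to be redundant (Theorem 4.6).

We then prove that both $k$ and the growth of $G$ are optimal for classes of families in Hilbert spaces, with any convex modulus of strong nonexpansivity and under the restrictions on $(\alpha_n)$, $g$ and $\varepsilon$ listed in the abstract (Theorem 6.4). For firmly nonexpansive maps with equal residuals, $\alpha_n=1/(n+2)$ and a suitable linear $g$, the least valid bound is $2^{2^{\Theta(\varepsilon^{-2})}}$. The bound of [14] is in this case a tower of exponentials whose height has order at least $\varepsilon^{-4}$. We do not claim optimality for every individual $f$ or every subclass of maps.

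The proof avoids Maingé's lemma. It rests on the bias–variance identity for Bregman distances (see [3]) and on a comparison of minima of $D_f(\cdot,u)$ over nested sets of approximate fixed points, an idea also used in [10, 14]. The additional step is to move an approximate minimizer slightly towards $p_0$. The decrease of the distance to $p_0$ then compensates for all iterates which are not approximate fixed points. The lower bound uses direct sums of rotations at separated time scales, a device familiar from the mean ergodic theorem (see [2]). Here the rotations are damped and their directions are switched, which sustains the oscillation throughout the gap.

## 2. Preliminaries

2.1. **Convex functions and Bregman distances.** Throughout, $X$ is a real Banach space and $f:X\to\mathbb R$ is convex, continuous and Gâteaux differentiable. The Bregman distance
$$D_f(x,y):=f(x)-f(y)-\langle x-y,\nabla fy\rangle\ge0$$
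is convex and continuous in $x$. The three point identity
$$D_f(p,x)-D_f(p,y)=D_f(y,x)+\langle p-y,\nabla fy-\nabla fx\rangle\tag{1}$$
shows in particular that its left-hand side is affine in $p$. We also need the following known identity (compare [3]).

**Lemma 2.1.** *If $\alpha\in[0,1]$ and $\nabla fz=\alpha\nabla fu+(1-\alpha)\nabla fy$, then for all $p\in X$:*
$$D_f(p,z)+\alpha D_f(z,u)+(1-\alpha)D_f(z,y)=\alpha D_f(p,u)+(1-\alpha)D_f(p,y).$$
*In particular, $D_f(y,z)\le\alpha D_f(y,u)$.*

*Proof.* The function $p\mapsto\alpha D_f(p,u)+(1-\alpha)D_f(p,y)-D_f(p,z)$ is affine with vanishing linear part, so it equals its value at $z$. For the last claim, take $p=y$. □

As in [14], a function $\rho:(0,\infty)\to(0,\infty)$ is a *modulus of consistency* on a set $C\subseteq X$ if
$$\forall\varepsilon>0\ \forall x,y\in C\ \big(D_f(x,y)<\rho(\varepsilon)\to\|x-y\|<\varepsilon\big).$$
If $f$ is totally convex on bounded sets, such a modulus exists on every ball [14, Lemmas 3.7 and 3.8].

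2.2. **Metastability and the parameters.** We write $[n;m]:=[n,m]\cap\mathbb N$ and $\widetilde g(n):=n+g(n)$, and we denote $k$-fold iteration by the superscript $(k)$. A *rate of metastability* for $(x_n)$ is a functional $\Phi$ such that
$$\forall\varepsilon>0\ \forall g:\mathbb N\to\mathbb N\ \exists n\le\Phi(\varepsilon,g)\ \forall i,j\in[n;\widetilde g(n)]\ (\|x_i-x_j\|<\varepsilon).$$
A sequence which has such a rate is Cauchy.

We always assume that $(\alpha_n)\subseteq[0,1]$ satisfies $\alpha_n\to0$ and $\sum\alpha_n=\infty$, witnessed by moduli $\sigma$ and $S$ with
$$\forall t>0\ \forall n\ge\sigma(t)\ (\alpha_n<t),\qquad \forall t\in(0,1)\ \forall N\ \Big(\prod_{j=N}^{S(t,N)}(1-\alpha_j)\le t\Big).$$
Necessarily $S(t,N)\ge N$. Define the weights
$$w_{i,n}:=\prod_{j=i}^{n-1}(1-\alpha_j)\quad(0\le i\le n),\qquad v_{i,n}:=\alpha_{i-1}w_{i,n}\quad(1\le i\le n).$$
Since $v_{i,n}=w_{i,n}-w_{i-1,n}$, we have
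$$\sum_{i=N+1}^nv_{i,n}=1-w_{N,n}\qquad(N\le n).\tag{2}$$
Finally, let $W:\mathbb N\to[1,\infty)$ be nondecreasing with $\sum_{i<n}w_{i,n}\le W(n)$. One can always take $W(n)=n+1$.

## 3. An oscillation inequality for anchored sequences

This section involves no operators. Let $u,p_0\in X$ and let $(x_n)$, $(y_n)$ satisfy
$$\nabla fx_{n+1}=\alpha_n\nabla fu+(1-\alpha_n)\nabla fy_n .$$
We abbreviate
$$h(p):=D_f(p,u),\qquad d_n(p):=D_f(p,x_n)-D_f(p,y_n),\qquad Z:=\{p_0\}\cup\{x_n\mid n\in\mathbb N\},$$
and make the following assumptions:

(a) $d_n(p_0)\ge0$ for all $n$.

(b) The numbers $0<b\le B$ satisfy $h(p_0)\le b$ and $D_f(p,x_0)\le B$ for all $p\in Z$.

(c) For all $\delta>0$ and $K\in\mathbb N$, we are given a real $\gamma=\gamma(\delta,K)>0$ and integers $\ell=\ell(\delta,K)\ge1$, $\chi=\chi(\delta,K)\ge0$ such that
$$\forall n\ge\chi\ \Big(\forall j\in[n;n+\ell-1]\,(d_j(p_0)<\gamma)\ \to\ \forall i<K\,(d_i(x_n)\ge-\delta)\Big).$$

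Condition (c) says that an iterate followed by little progress towards $p_0$ behaves almost like a fixed point for the first $K$ steps. We call $\gamma,\ell,\chi$ *moduli of coherence*, by analogy with the coherent sequences of operators in [5].

**Definition 3.1.** Given $\theta\in(0,1)$ and $K\in\mathbb N$, put $\delta_K:=\theta b/W(K)$ and, with $\gamma,\ell,\chi$ evaluated at $(\delta_K,K)$,
$$N_K:=\max\Big\{K,\ \chi,\ \sigma\Big(\frac\theta\ell\min\Big\{\frac\gamma b,1\Big\}\Big)\Big\},\qquad G_\theta(K):=S(\theta b/B,N_K)+1 .$$
We call $G_\theta$ the *gap function*. Note that $G_\theta(K)>N_K\ge K$.

Fix $\theta\in(0,1)$ and define
$$Z_K:=\{p\in Z\mid\forall i<K\,(d_i(p)\ge-\delta_K)\},\qquad h_K:=\inf_{p\in Z_K}h(p).$$
The sets $Z_K$ decrease and contain $p_0$, so $0\le h_0\le h_1\le\dots\le b$. We will estimate the nonnegative quantity
$$\Sigma_n:=\sum_{i=1}^nv_{i,n}h(x_i)+\theta\sum_{i<n}w_{i,n}d_i(p_0)$$
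from both sides in terms of these infima.

**Lemma 3.2.** *For all $p\in X$ and $n\in\mathbb N$:*
$$D_f(p,x_n)+\sum_{i=1}^nv_{i,n}h(x_i)+\sum_{i<n}w_{i,n}d_i(p)\le w_{0,n}D_f(p,x_0)+(1-w_{0,n})h(p).$$

*Proof.* The case $n=0$ is trivial. Lemma 2.1 gives
$$D_f(p,x_{n+1})+\alpha_nh(x_{n+1})+(1-\alpha_n)d_n(p)\le(1-\alpha_n)D_f(p,x_n)+\alpha_nh(p).$$
Adding $1-\alpha_n$ times the claim for $n$ yields the claim for $n+1$. □

**Lemma 3.3.** *For every $M\in\mathbb N$, there is a point $q$ in the convex hull $\operatorname{co}Z$ such that*
$$\forall n\le M\ \big(D_f(q,x_n)+\Sigma_n\le h_M+3\theta b+w_{0,n}B\big).$$
*If $x_0=u$, the last summand can be omitted.*

*Proof.* Choose $p\in Z_M$ with $h(p)\le h_M+\theta b$ and put $q:=(1-\theta)p+\theta p_0$. By convexity, $h(q)\le h_M+2\theta b$ and $D_f(q,x_0)\le B$. As $d_i$ is affine, we have $d_i(q)\ge\theta d_i(p_0)-\delta_M$ for $i<M$. Moreover, $\delta_M\sum_{i<n}w_{i,n}\le\theta b$ for $n\le M$. So Lemma 3.2 gives
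$$D_f(q,x_n)+\Sigma_n\le\theta b+w_{0,n}D_f(q,x_0)+(1-w_{0,n})h(q).$$
The right-hand side is at most $\theta b+w_{0,n}B+h(q)$, and it equals $\theta b+h(q)$ if $x_0=u$. □

**Lemma 3.4.** *If $n\ge G_\theta(K)$, then $w_{0,n}B\le\theta b$ and $\Sigma_n\ge h_K-2\theta b$.*

*Proof.* Write $N:=N_K$ and let $\gamma,\ell,\chi$ be as in Definition 3.1. By the choice of $S$, we have $w_{0,n}\le w_{N,n}\le\theta b/B\le\theta$. This gives the first claim.

Let $I:=[N+1;n-\ell]$, which may be empty. For $i\in I$, we have
$$h_K\le h(x_i)+\frac b\gamma\sum_{j=i}^{i+\ell-1}d_j(p_0).\tag{3}$$
Indeed, if one of the $d_j(p_0)$ in the sum is at least $\gamma$, then (3) follows from $h_K\le b$. Otherwise $x_i\in Z_K$ by (c), so that $h_K\le h(x_i)$.

For $i\in I$ and $j\in[i;i+\ell-1]$, we have $j<n$ and
$$v_{i,n}=\alpha_{i-1}w_{i,n}\le\frac{\theta\gamma}{\ell b}\,w_{j,n}.$$
Multiply (3) by $v_{i,n}$ and sum over $I$. Each $j$ occurs for at most $\ell$ values of $i$, and hence
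$$h_K\sum_{i\in I}v_{i,n}\le\sum_{i\in I}v_{i,n}h(x_i)+\theta\sum_{j<n}w_{j,n}d_j(p_0)\le\Sigma_n .$$
At most $\ell$ indices in $[N+1;n]$ lie outside $I$, and each has weight $v_{i,n}\le\theta/\ell$. By (2), we get $\sum_{i\in I}v_{i,n}\ge1-w_{N,n}-\theta\ge1-2\theta$. As $0\le h_K\le b$, the second claim follows. □

We measure the oscillation of $(x_n)$ on an interval by its Bregman radius
$$\operatorname{rad}[n;M]:=\inf_{q\in\operatorname{co}Z}\ \max_{i\in[n;M]}D_f(q,x_i).$$

**Theorem 3.5.** *Assume (a)–(c) and let $\theta\in(0,1)$. Let $[n_j;M_j]$, $j=0,\dots,k$, be nonempty intervals with $n_j\ge G_\theta(M_{j-1})$ for $j\ge1$. Suppose that $n_0\ge G_\theta(0)$ or $x_0=u$. Then*
$$\sum_{j=0}^k\operatorname{rad}[n_j;M_j]\le b+6(k+1)\theta b .$$

*Proof.* For $j\ge1$, Lemma 3.3 with $M=M_j$ and Lemma 3.4 with $K=M_{j-1}$ give
$$\operatorname{rad}[n_j;M_j]\le h_{M_j}-h_{M_{j-1}}+6\theta b .$$
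We also have $\operatorname{rad}[n_0;M_0]\le h_{M_0}+6\theta b$. If $n_0\ge G_\theta(0)$, this follows in the same way with $K=0$. If $x_0=u$, it follows from Lemma 3.3 and $\Sigma_n\ge0$. Now add these estimates and use $h_{M_k}\le b$. □

**Corollary 3.6.** *Assume (a)–(c) and let $\rho$ be a modulus of consistency on $\operatorname{co}Z$. Given $\varepsilon>0$, let $k\in\mathbb N$ and $\theta\in(0,1)$ satisfy*
$$\frac b{k+1}+6\theta b<\rho(\varepsilon/2).\tag{4}$$
*Let $G:\mathbb N\to\mathbb N$ satisfy $G\ge G_\theta$, and put $n_0:=G(0)$, or $n_0:=0$ if $x_0=u$. Then*
$$\forall g:\mathbb N\to\mathbb N\ \exists n\le(G\circ\widetilde g)^{(k)}(n_0)\ \forall i,j\in[n;\widetilde g(n)]\ (\|x_i-x_j\|<\varepsilon).$$

*Proof.* Put $n_j:=(G\circ\widetilde g)^{(j)}(n_0)$ and $M_j:=\widetilde g(n_j)$. The $n_j$ increase. By Theorem 3.5 and (4), some $j\le k$ satisfies $\operatorname{rad}[n_j;M_j]<\rho(\varepsilon/2)$. So there is a $q$ with $\|q-x_i\|<\varepsilon/2$ for all $i\in[n_j;M_j]$. □

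Condition (4) holds for $k=\lfloor b/\rho(\varepsilon/2)\rfloor$ and every $\theta\in(0,1)$ below the positive number $\frac16\big(\rho(\varepsilon/2)/b-1/(k+1)\big)$. For asymptotic estimates, it is more convenient to take
$$k=\lfloor2b/\rho(\varepsilon/2)\rfloor,\qquad\theta=\min\{1/2,\ \rho(\varepsilon/2)/(12b)\}.\tag{5}$$

## 4. A rate of metastability for families of maps

We now derive moduli of coherence from properties of the operators.

**Definition 4.1.** Let $T_n:X\to X$ be maps with a common fixed point $p_0$ and let $R\ge\|p_0\|$, $R>0$. A *system of moduli* for $(T_n)$ on $\overline B_R(0)$ consists of positive functions $\omega,\omega',\kappa$ and a function $\ell:\mathbb N\to\mathbb N\setminus\{0\}$ with the following properties.

(i) For all $n$, $\varepsilon>0$ and $x\in\overline B_R(0)$:
$$D_f(p_0,x)-D_f(p_0,T_nx)<\omega(\varepsilon)\to D_f(T_nx,x)<\varepsilon .$$

(ii) For all $n$, $\varepsilon>0$ and $x,p\in\overline B_R(0)$:
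$$\|p-T_np\|<\omega'(\varepsilon)\to D_f(p,T_nx)-D_f(p,x)<\varepsilon .$$

(iii) Whenever $i<K\le n$, there is a $j\in[n;n+\ell(K)-1]$ such that
$$\forall\varepsilon>0\ \forall p\in\overline B_R(0)\ \big(\|p-T_jp\|<\kappa(\varepsilon,K)\to\|p-T_ip\|<\varepsilon\big).$$

**Remark 4.2.** The hypotheses of [14, Theorem 6.9] provide such a system. The common strong BSNE-modulus assumed there gives (i), not only for $p_0$ but for all sufficiently good approximate fixed points. The common derived modulus is precisely (ii). The uniform NST condition supplies a map $T$ and moduli $\mu,\nu$ such that, for $\|p\|\le R$ and all $n$,
$$\|p-T_np\|<\nu(\varepsilon,R)\to\|p-Tp\|<\varepsilon,$$
$$\|p-Tp\|<\mu(\varepsilon,R,K)\to\forall i\le K\,(\|p-T_ip\|<\varepsilon).$$
Thus (iii) holds with $\ell=1$ and $\kappa(\varepsilon,K)=\nu(\mu(\varepsilon,R,K),R)$. These implications also show that the fixed point sets satisfy $F(T)=\bigcap_nF(T_n)$.

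Let $(x_n)$ satisfy $(*)$ and put $y_n:=T_nx_n$. We fix the following data:

(d) a radius $R>0$ with $R\ge\|u\|,\|p_0\|,\|x_n\|,\|y_n\|$ for all $n$, and a system of moduli for $(T_n)$ on $\overline B_R(0)$;

(e) a modulus of consistency $\rho$ on $\overline B_R(0)$ and a bound $L>0$ for $\|\nabla f\|$ on this ball;

(f) a positive $b\ge D_f(p_0,u)$, and $B:=\max\{b,4RL\}$.

By (ii), we have $D_f(p_0,y_n)\le D_f(p_0,x_n)$. Lemma 2.1 and induction then give
$$D_f(p_0,y_n)\le D_f(p_0,x_n)\le\max\{D_f(p_0,u),D_f(p_0,x_0)\}.\tag{6}$$
In the setting and notation of [14, Theorem 6.9], one can therefore take $R=\max\{b,o(b,b)\}$ and $L=C(R)$. So all of (d)–(f) are available there.

**Lemma 4.3.** *Given (d)–(f), assumptions (a)–(c) hold with*
$$\ell=\ell(K),\qquad\gamma=\omega(\rho(\eta)),\qquad\chi=\max\{K,\sigma(\rho(\eta)/B)\},$$
*where $\eta:=\min\{\kappa(\omega'(\delta/2),K),\ \delta/(8L\ell(K))\}$.*

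*Proof.* Item (a) is part of (6). On $\overline B_R(0)$ we have $D_f(x,y)\le\langle x-y,\nabla fx-\nabla fy\rangle\le B$, which gives (b).

For (c), let $n\ge\chi$ and suppose that $d_j(p_0)<\gamma$ for all $j\in[n;n+\ell-1]$. For these $j$, item (i) gives $D_f(y_j,x_j)<\rho(\eta)$, and Lemma 2.1 gives $D_f(y_j,x_{j+1})\le\alpha_jB<\rho(\eta)$. Hence $\|y_j-x_j\|<\eta$ and $\|y_j-x_{j+1}\|<\eta$. It follows that $\|x_j-x_n\|\le2\ell\eta\le\delta/(4L)$ for all these $j$.

Given $i<K$, choose $j$ as in (iii). Then $\|x_j-T_ix_j\|<\omega'(\delta/2)$, so $d_i(x_j)>-\delta/2$ by (ii). By (1), the function $d_i$ is $2L$-Lipschitz. Thus $d_i(x_n)\ge-\delta$. □

**Theorem 4.4.** *Let $f:X\to\mathbb R$ be convex, continuous and Gâteaux differentiable, and let $(\alpha_n)$, $\sigma$, $S$, $W$ be as in Section 2.2. Let $(T_n)$ have a common fixed point $p_0$, let $(x_n)$ satisfy $(*)$, and let the data (d)–(f) be given. For $\varepsilon>0$, put*
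$$k:=\lfloor b/\rho(\varepsilon/2)\rfloor$$
*and choose $\theta\in(0,1)$ satisfying (4). For $K\in\mathbb N$, define*
$$\delta_K:=\frac{\theta b}{W(K)},\qquad\eta_K:=\min\Big\{\kappa(\omega'(\delta_K/2),K),\ \frac{\delta_K}{8L\ell(K)}\Big\},$$
$$N_K:=\max\Big\{K,\ \sigma\Big(\frac{\rho(\eta_K)}B\Big),\ \sigma\Big(\frac\theta{\ell(K)}\min\Big\{\frac{\omega(\rho(\eta_K))}b,1\Big\}\Big)\Big\},$$
*and $G(K):=S(\theta b/B,N_K)+1$. Then*
$$\Phi(\varepsilon,g):=(G\circ\widetilde g)^{(k)}(G(0))$$
*is a rate of metastability for $(x_n)$. If $x_0=u$, the starting value $G(0)$ can be replaced by $0$. Any other pair $k,\theta$ satisfying (4) may also be used.*

*Proof.* Combine Lemma 4.3 with Corollary 3.6. □

**Remark 4.5.** To compare this with [14], consider firmly nonexpansive maps in a Hilbert space, with $f=\|\cdot\|^2/2$, linear moduli $\omega,\omega',\mu,\nu$, $\alpha_n=1/(n+2)$ and $g(n)\ge n$. The auxiliary function $\psi'$ of [14, Theorem 6.9] then satisfies $1/\psi'(\varphi)\ge2^{1/\varphi}$ for small $\varphi$, since its definition iterates a function dominating $n\mapsto2n$ at least $1/\varphi$ times. In turn, $\psi'$ is iterated on the order of $\varepsilon^{-4}$ times. The resulting bound is at least a tower of exponentials whose height has that order. In Theorem 4.4, $G$ is quadratic and $k$ has order $\varepsilon^{-2}$.

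We also obtain the following non-quantitative result. Here $P_F^f(u)$ denotes the Bregman projection, that is, the minimizer of $D_f(\cdot,u)$ over a nonempty closed convex set $F$.

**Theorem 4.6.** *Let $X$ be reflexive and let $f:X\to\mathbb R$ be a supercoercive Legendre function which is bounded and totally convex on bounded sets. Let $p_0\in F:=\bigcap_nF(T_n)$ and suppose that $(T_n)$ has a system of moduli on every ball $\overline B_R(0)$ containing $p_0$. If $(\alpha_n)\subseteq[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then for all $u,x_0\in X$ the iteration $(*)$ converges strongly to $P^f_F(u)$.*

*Proof.* Under these assumptions, $\nabla f:X\to X^*$ is bijective and the sets $\{y\mid D_f(p_0,y)\le t\}$ are bounded (see [4], in particular Lemma 7.3). So the iteration is well defined. Since (ii) holds on every ball, (6) holds and provides a radius $R$. The gradient is bounded on bounded sets because $f$ is, and a modulus of consistency exists on every ball. By Theorem 4.4, $(x_n)$ converges to some $x$.

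By (ii) and consistency,
$$F=\{p\mid\forall n\ \forall z\ (D_f(p,T_nz)\le D_f(p,z))\},$$
where the inclusion from right to left follows by taking $z=p$. Hence $F$ is closed and convex by (1).

From $D_f(y_n,x_{n+1})\le\alpha_nB$ we get $\|x_n-T_nx_n\|\to0$. Fix $i$ and $\varepsilon>0$. By (iii) with $K=i+1$, there are arbitrarily large $j$ with $\|x_j-T_ix_j\|<\omega'(\varepsilon)$. For these $j$, (ii) gives $D_f(x_j,T_ix)<D_f(x_j,x)+\varepsilon$. Passing to the limit yields $D_f(x,T_ix)\le\varepsilon$. As $\varepsilon$ and $i$ were arbitrary, $x\in F$.

Finally, let $p\in F$. Then $d_i(p)\ge0$ for all $i$, and Lemma 3.2 gives
$$\sum_{i=1}^nv_{i,n}h(x_i)\le w_{0,n}D_f(p,x_0)+h(p).$$
For every $N$ we have $w_{N,n}\to0$ as $n\to\infty$. By (2), the left-hand side therefore tends to $h(x)$. Thus $h(x)\le h(p)$. □

By Remark 4.2, this contains [14, Theorem 6.10]. It also shows that the assumption made there, that strong asymptotic fixed points of $T$ are fixed points, is not needed to identify the limit.

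## 5. Some instantiations

The rates in [14, Section 7] are all deduced from Theorem 6.9 of that paper. They concern cyclic projections, the proximal point algorithm, common zeros, and Halpern–Mann and Tikhonov–Mann methods. Theorem 4.4 can be substituted in each case. We describe two situations which go beyond that framework.

5.1. **Bregman projections with intermittent control.** Let $X$ and $f$ be as in Theorem 4.6, with no uniform differentiability assumed. Let $(\Omega_s)$ be a countable family of closed convex sets containing $p_0$, and put $T_n:=P^f_{\Omega_{\iota(n)}}$. We assume that the control $\iota$ is admissible in the sense of Browder [6]: each $s$ occurs among any $\ell_s$ consecutive values of $\iota$, for some $\ell_s$.

A projection $y=P^f_\Omega x$ satisfies $\langle z-y,\nabla fy-\nabla fx\rangle\ge0$ for all $z\in\Omega$ (see [7]). So (1) gives, for every $p$,
$$D_f(p,x)-D_f(p,y)\ge D_f(y,x)-\operatorname{dist}(p,\Omega)\,\|\nabla fy-\nabla fx\|.\tag{7}$$
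In particular $D_f(p_0,T_nx)\le D_f(p_0,x)$. Hence some $L'>0$ bounds $\|\nabla fx\|$ and all $\|\nabla fT_nx\|$ for $\|x\|\le R$. By (7), a system of moduli is
$$\omega(\varepsilon)=\varepsilon,\qquad\omega'(\varepsilon)=\varepsilon/(2L'),\qquad\kappa(\varepsilon,K)=\varepsilon,\qquad\ell(K)=\max_{i\le K}\ell_{\iota(i)} .$$
Thus Theorems 4.4 and 4.6 apply. Under stronger assumptions, the gap function is even linear.

**Proposition 5.1.** *Suppose in addition that $\ell_s\le\ell$ for all $s$ and $\alpha_n=1/(n+2)$. Suppose also that, for some $\beta,\Lambda>0$, the gradient is $\Lambda$-Lipschitz and $D_f(x,y)\ge\frac\beta2\|x-y\|^2$ on $\overline B_R(0)$. Then for every $g$ with $g(n)=O(n)$, there is a bound on metastability of size $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$ as $\varepsilon\to0$. The constant depends only on $\beta,\Lambda,\ell,b,B$ and $g$.*

*Proof.* Minimizing over $\|y_i-x_i\|$ in (7) gives
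$$d_i(p)\ge-\frac{\Lambda^2}{2\beta}\operatorname{dist}(p,\Omega_{\iota(i)})^2.$$
Let $\gamma:=\beta^2\delta/(4\Lambda^2\ell^2)$ and $\chi:=\sigma(\gamma/B)$. Under the premise of (c), both $\|y_j-x_j\|$ and $\|y_j-x_{j+1}\|$ are at most $\sqrt{2\gamma/\beta}$ for $j\in[n;n+\ell-1]$. Each $\Omega_s$ contains one of these $y_j$. Hence $\operatorname{dist}(x_n,\Omega_s)\le2\ell\sqrt{2\gamma/\beta}$, and so $d_i(x_n)\ge-\delta$ for all $i$. This proves (c).

With $\sigma(t)=\lceil1/t\rceil$, $S(t,N)=\lceil(N+1)/t\rceil$ and $W(n)=n+1$, we get $G_\theta(K)=O(\theta^{-3}(K+1))$. Now apply Corollary 3.6 with $\rho(\varepsilon)=\beta\varepsilon^2/2$ and the choice (5). □

5.2. **Reflections.** Let $X$ be a Hilbert space and $f=\|\cdot\|^2/2$. Suppose that a closed convex set $\Omega$ contains the closed ball of radius $t>0$ around $p_0$. The nonexpansive reflection $T=2P_\Omega-\mathrm{Id}$ satisfies
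$$D_f(p_0,x)-D_f(p_0,Tx)=2\langle x-P_\Omega x,P_\Omega x-p_0\rangle\ge t\|x-Tx\|.$$
This gives (i), and nonexpansivity gives (ii). So our results cover admissibly controlled reflections in sets containing a common ball. Such maps need not be Bregman strongly nonexpansive: the reflection associated with a half-space preserves the distance to every boundary point.

## 6. Lower bounds and the optimality of the rate

We now work in real Hilbert spaces with $f=\|\cdot\|^2/2$ and $\rho(\varepsilon)=\varepsilon^2/2$. We fix the following objects:

(g) An unbounded real sequence $(a_n)$ with $a_0=1$ and $0\le a_{n+1}-a_n\le1$. We put $\alpha_n:=1/a_{n+1}$. This covers $\alpha_n=(n+2)^{-\beta}$ for $0<\beta\le1$.

(h) A convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ and $0<\psi(t)\le t$ for $0<t\le1$. Such a function is continuous and strictly increasing.

A *$\psi$-family* consists of nonexpansive self-maps $T_n$ of a Hilbert space, a common fixed point $p_0$ and a point $u=x_0$ with $\|u-p_0\|\le1$. We require that the residual $\|x-T_nx\|$ is independent of $n$ for each $x$, and that
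$$\psi(\|x-T_nx\|^2)\le\|x-p_0\|^2-\|T_nx-p_0\|^2\qquad\text{whenever }\|x-p_0\|\le1.\tag{8}$$
Firmly nonexpansive maps satisfy (8) with $\psi(t)=t$.

Let $\Phi^*(\varepsilon,g)$ be the least bound on metastability which is valid for the iterations $(*)$ of all $\psi$-families. For $c>0$, define
$$Q_c(K):=\min\{n\mid a_n\,\psi((c\,a_K)^{-2})\ge c\}.$$
For example, if $a_n=(n+1)^\beta$ and $\psi(t)=t$, then $Q_c(K)+1=\lceil c^{3/\beta}(K+1)^2\rceil$.

Put $v_{0,n}:=w_{0,n}$. Then $v_{i,n}=w_{i,n}/a_i$ for $0\le i\le n$, and these numbers sum to $1$ by (2). Consequently,
$$\sum_{i<n}w_{i,n}=\sum_{i<n}a_iv_{i,n}\le a_n.\tag{9}$$

**Proposition 6.1.** *Let $k\in\mathbb N$ and $\theta\in(0,1)$ satisfy $\frac1{2(k+1)}+3\theta<\frac{\varepsilon^2}8$, and put $C:=8/\theta^2$. Then $\Phi^*(\varepsilon,g)\le(Q_C\circ\widetilde g)^{(k)}(0)$ for every $g$.*

*Proof.* All $x_n$ and $y_n$ lie in the unit ball around $p_0$, so (a) and (b) hold with $b=1/2$ and $B=2$. Put $\gamma:=\psi(\delta^2/4)/2$, $\ell:=1$ and $\chi:=0$. If $d_n(p_0)<\gamma$, then (8) gives $\|x_n-T_ix_n\|=\|x_n-T_nx_n\|<\delta/2$ for all $i$. Hence $\|x_n-y_i\|\le\|x_n-x_i\|+\delta/2$. Both norms are at most $2$, so $d_i(x_n)\ge-\delta$. This proves (c).

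By (9) and $1-\alpha_j\le a_j/a_{j+1}$, we may take
$$W(n)=a_n,\qquad\sigma(t)=\min\{n\mid a_n>1/t\},\qquad S(t,N)=\min\{n\mid a_n\ge a_N/t\}-1 .$$
Given $K$, put $t_K:=(\theta/(4a_K))^2$ and $Y:=1/(\theta\psi(t_K))\ge a_K$. Then $N_K=\sigma(1/Y)$, so $a_{N_K}\le Y+1\le2Y$. Thus $G_\theta(K)$ is the least $n$ with $a_n\ge4a_{N_K}/\theta$. Since $1/C\le\theta/4$,
$$\frac{4a_{N_K}}\theta\le\frac C{\psi(t_K)}\le\frac C{\psi((Ca_K)^{-2})}.$$
Hence $G_\theta\le Q_C$, and Corollary 3.6 applies. □

The next lemma provides a planar iteration which keeps oscillating throughout a whole gap. Its proof is given in the appendix.

**Lemma 6.2.** *Let $m\ge6$ be an integer, let $c:=1/(26m)$ and let $M\in\mathbb N$ satisfy $a_M\ge c^{-3}$. There are $\lambda\in\mathbb C$ with $1-|\lambda|^2=\psi(|1-\lambda|^2)$ and $\lambda_n\in\{\lambda,\overline\lambda\}$ such that the sequence*
$$z_0:=1,\qquad z_{n+1}:=\alpha_n+(1-\alpha_n)\lambda_nz_n$$
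*has the following property. Whenever $n<Q_c(M)$ and $n'\ge\max\{M,n+a_n\}$, there are $i,j\in[n;n']$ with $|z_i-1|\le5/m$ and $|z_j+1|\le5/m$.*

**Proposition 6.3.** *Let $k\ge1$ and $m\ge6$ be integers and let $c:=1/(26m)$. Let $g$ be nondecreasing with $g(n)\ge a_n$ for all $n$ and $a_{g(0)}\ge c^{-3}$. Then there is a $\psi$-family of linear maps on $\mathbb C^k=\mathbb R^{2k}$ such that*
$$\forall n<(Q_c\circ\widetilde g)^{(k)}(0)\ \exists i,j\in[n;\widetilde g(n)]\ \Big(\|x_i-x_j\|\ge\frac{2-10/m}{\sqrt k}\Big).$$

*Proof.* Put $n_0:=0$, and $M_l:=\widetilde g(n_{l-1})$, $n_l:=Q_c(M_l)$ for $l=1,\dots,k$. Since $M_l\ge g(0)$, Lemma 6.2 applies to each $M_l$ and gives $\lambda^{(l)}$, $\lambda_n^{(l)}$ and $z_n^{(l)}$. Define
$$T_n:=\operatorname{diag}(\lambda_n^{(1)},\dots,\lambda_n^{(k)}),\qquad p_0:=0,\qquad u:=k^{-1/2}(1,\dots,1).$$
These maps are nonexpansive. Their residuals do not depend on $n$, because $|1-\lambda|=|1-\overline\lambda|$. For $x=(\xi_1,\dots,\xi_k)$ with $\|x\|\le1$, convexity and $\psi(0)=0$ give
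$$\psi(\|x-T_nx\|^2)\le\sum_l|\xi_l|^2\psi(|1-\lambda^{(l)}|^2)=\|x\|^2-\|T_nx\|^2 .$$
So we have a $\psi$-family, and the $l$-th coordinate of $x_n$ is $k^{-1/2}z_n^{(l)}$.

Given $n<n_k$, let $l\ge1$ be least with $n<n_l$. Then $n\ge n_{l-1}$, so $\widetilde g(n)\ge\max\{M_l,n+a_n\}$. Now apply Lemma 6.2 to the $l$-th coordinate. □

**Theorem 6.4.** *Let $0<\varepsilon<2$ with $4/\varepsilon^2\notin\mathbb N$ and put $k:=\lfloor4/\varepsilon^2\rfloor$. There are $c,C>0$, depending only on $\varepsilon$, such that*
$$(Q_c\circ\widetilde g)^{(k)}(0)\ \le\ \Phi^*(\varepsilon,g)\ \le\ (Q_C\circ\widetilde g)^{(k)}(0)$$
*for all $(a_n)$ and $\psi$ as in (g) and (h), and all nondecreasing $g$ with $g(n)\ge a_n$ for every $n$ and $a_{g(0)}\ge c^{-3}$.*

*Proof.* As $k+1>4/\varepsilon^2$, Proposition 6.1 applies with a sufficiently small $\theta$. As $k<4/\varepsilon^2$, there is an $m\ge6$ with $(2-10/m)/\sqrt k\ge\varepsilon$, and Proposition 6.3 applies. □

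Since $b=1/2$ here, this $k$ is exactly the number $\lfloor b/\rho(\varepsilon/2)\rfloor$ of Theorem 4.4.

**Corollary 6.5.** *Let $\alpha_n=1/(n+2)$, $\psi(t)=t$ and $g(n)=n+260^3$. For all $0<\varepsilon\le1$,*
$$2^{2^{\lfloor\varepsilon^{-2}\rfloor}}\le\Phi^*(\varepsilon,g)\le2^{2^{O(\varepsilon^{-2})}}.$$
*The lower bound is realized by linear firmly nonexpansive maps.*

*Proof.* For the upper bound, use Proposition 6.1 with $k=\lfloor8/\varepsilon^2\rfloor$ and $\theta=\varepsilon^2/48$. Then $Q_C(\widetilde g(n))+1\le C'(n+1)^2$ with $C'=O(\varepsilon^{-12})$, so $\Phi^*(\varepsilon,g)\le(C')^{2^k}$.

For the lower bound, use Proposition 6.3 with $m=10$, $c=1/260$ and $k=\lfloor\varepsilon^{-2}\rfloor$. In the notation of its proof, $n_l+1\ge c^3(2n_{l-1}+c^{-3}+1)^2$. So the numbers $t_l:=4c^3(n_l+1)$ satisfy $t_1\ge4$ and $t_{l+1}\ge t_l^2$. Hence $n_k\ge t_k\ge2^{2^k}$. Linear maps satisfying (8) with $p_0=0$ and $\psi(t)=t$ are firmly nonexpansive. □

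**Remark 6.6.** The examples satisfy the stronger hypotheses of [14, Theorem 6.9], with moduli independent of $k$, $m$ and $g$. Indeed, let $U$ be a linear map satisfying (8) with $p_0=0$, and let $\|x\|,\|p\|\le R$. Applying (8) to $(x-p)/(2R)$ gives
$$4R^2\,\psi\Big(\frac{(\|x-Ux\|-\|p-Up\|)^2}{4R^2}\Big)\le2\big(D_f(p,x)-D_f(p,Ux)\big)+4R\|p-Up\|.\tag{10}$$
This yields a strong BSNE-modulus and a derived modulus depending only on $\psi$. The uniform NST condition holds with $T=T_0$ and identity moduli. So the lower bounds apply to every rate expressed in the data of that theorem.

For $\alpha_n=1/(n+2)$, the construction can even be carried out with a single, discontinuous map. On $\mathbb C^k\times\mathbb R$, put $U_n:=T_n\oplus0$ and take $(\sqrt{1-t^2}\,u,t)$ as anchor and starting point, where $0<t<1$. Let $T$ agree with $U_n$ on points with last coordinate $t/(n+1)$, and with $U_0$ elsewhere. The $U_n$ satisfy (8), since $\psi(1)\le1$, and they have equal residuals. Hence $T$ satisfies (10). Its $n$-th Halpern iterate is $(\sqrt{1-t^2}\,x_n,\,t/(n+1))$, so only the factor $\sqrt{1-t^2}$ is lost in Proposition 6.3.

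**Remark 6.7.** Kohlenbach and Safarik [12] study rates in which the counterfunction is applied a fixed number of times, as well as the stronger notion of a bound on the number of $\varepsilon$-fluctuations. No uniform bound of the latter kind exists here, even in the plane. Take $a_n=n+1$, $\psi(t)=t$ and $m=10$ in Lemma 6.2. Then $(z_n)$ varies by at least $1$ on every interval $[n;2n+1]$ with $M\le n<Q_c(M)$. Since $Q_c(M)/M\to\infty$, arbitrarily many of these intervals are pairwise disjoint when $M$ is large.

**Remark 6.8.** The dependence on $\rho$ also has the right order for power functions. Let $q\ge2$, $q':=q/(q-1)$ and $f=\|\cdot\|_q^q/q$ on $\mathbb C^k$. Take the maps $T_n$ from the proof of Corollary 6.5, now with $k=\lfloor\varepsilon^{-q}\rfloor$. Their entries have the form $\lambda=\cos\phi\,e^{\pm\mathrm i\phi}$ with $0<\phi<1$ (see the appendix).

The maps $U_n:=(\nabla f)^{-1}T_n\nabla f$ are diagonal, with entries $\zeta=(\cos\phi)^{1/(q-1)}e^{\pm\mathrm i\phi}$. We have $|1-\lambda|\le|1-\zeta|$ and $1-|\zeta|^q\ge1-\cos\phi\ge|1-\zeta|^q/2$. Since $D_f(p,x)=f(p)-\langle p,\nabla fx\rangle+\|x\|_q^q/q'$, Hölder's inequality gives
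$$D_f(p,x)-D_f(p,U_nx)\ge\tfrac14\|x-U_nx\|_q^q-\|x\|_q^{q-1}\|p-U_np\|_q .$$
The residuals are independent of $n$, so $(U_n)$ has polynomial moduli depending only on $q$.

For $x_0=u=k^{-1/q}(1,\dots,1)$, the $l$-th coordinate of the $n$-th iterate is $k^{-1/q}|z_n^{(l)}|^{q'-2}z_n^{(l)}$. As $|z_n^{(l)}|\le1$ and $q'\le2$, the indices supplied by Lemma 6.2 give coordinates whose real parts differ by at least $k^{-1/q}\ge\varepsilon$. We obtain the lower bound $2^{2^{\lfloor\varepsilon^{-q}\rfloor}}$. Conversely, Clarkson's inequality gives $\rho(\varepsilon)=2^{1-q}\varepsilon^q/q$. So for these moduli and this $g$, Theorem 4.4 with (5) gives the upper bound $2^{2^{O(\varepsilon^{-q})}}$.

## Appendix

*Proof of Lemma 6.2.* Put
$$E:=a_M,\qquad s:=\lfloor E/(4m)\rfloor,\qquad\Pi:=2ms,\qquad\phi:=\pi/s .$$
Then $\Pi\le E/2$ and $s\ge E/(8m)$. As $8\pi<26$, we have $\phi\le1/(cE)\le c^2$.

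*The multipliers.* The continuous function $r\mapsto1-r^2-\psi(|1-re^{\mathrm i\phi}|^2)$ is nonnegative at $r=\cos\phi$ and negative at $r=1$. Choose a zero $r\in[\cos\phi,1)$ and put $\lambda:=re^{\mathrm i\phi}$. For $\psi(t)=t$, this gives $r=\cos\phi$. In general,
$$|1-\lambda|^2=(r-\cos\phi)^2+\sin^2\phi\le|1-e^{\mathrm i\phi}|^2\le\phi^2,$$
and therefore
$$1-r\le1-r^2\le\psi((cE)^{-2}).\tag{11}$$

Let $(\tau_j)$ be the $\Pi$-periodic integer sequence with $\tau_j=\min\{j,2s-j\}$ for $0\le j\le2s$ and $\tau_j=j\bmod2$ for $2s\le j\le\Pi$. Its increments are $\pm1$, so
$$\lambda_j:=re^{\mathrm i\phi(\tau_{j+1}-\tau_j)}\in\{\lambda,\overline\lambda\}.$$
In each period, the accumulated angle $\phi\tau_j$ thus travels from $0$ to $\pi$ and back, and then alternates between $0$ and $\phi$.

*The iterates follow the accumulated angle.* By induction on $t$,
$$z_t=\sum_{j=0}^tv_{j,t}\,r^{t-j}e^{\mathrm i\phi(\tau_t-\tau_j)} .$$
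As the weights sum to $1$, it follows that
$$|z_t-e^{\mathrm i\phi\tau_t}|\le(1-r)\sum_{j=0}^tv_{j,t}(t-j)+\sum_{j=0}^tv_{j,t}|e^{\mathrm i\phi\tau_j}-1|.\tag{12}$$
The first sum equals $\sum_{l<t}\sum_{j\le l}v_{j,t}=\sum_{l<t}w_{l,t}$, which is at most $a_t$ by (9).

For the second sum, note that the weights are nondecreasing in $j$:
$$v_{j,t}=\frac{a_{j+1}-1}{a_j}\,v_{j+1,t}\le v_{j+1,t},\qquad v_{t,t}=\frac1{a_t}.$$
Consider a residue class modulo $\Pi$ within $[0;t]$. Each of its elements $j$, except the largest, has weight at most the average weight on $[j;j+\Pi-1]$, and these intervals are disjoint. So the class has total weight at most $1/\Pi+1/a_t$.

If $a_t\ge\Pi$, the classes of $0,\dots,2s-1$ therefore have total weight at most $4s/\Pi=2/m$. All other indices satisfy $\tau_j\in\{0,1\}$. Hence (12) gives
$$a_t\ge\Pi\ \to\ |z_t-e^{\mathrm i\phi\tau_t}|\le(1-r)a_t+\phi+4/m.\tag{13}$$

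*Each interval contains a full period on which this error is small.* Let $n<Q_c(M)$ and $n'\ge\max\{M,n+a_n\}$, and put $t_0:=\max\{n,M-\Pi\}$. Since $t_0+\Pi\ge M$, we have
$$a_{t_0}\ge a_{t_0+\Pi}-\Pi\ge E-\Pi\ge\Pi.$$
Either $t_0+\Pi=M$, or $t_0=n$ and hence $\Pi\le a_n$. In both cases, $[t_0;t_0+\Pi]\subseteq[n;n']$ and $a_{t_0+\Pi}\le a_n+E$.

From $n<Q_c(M)$ we get $a_n\psi((cE)^{-2})<c$. Also, $E\,\psi((cE)^{-2})\le1/(c^2E)\le c$. By (11) and (13), every $t\in[t_0;t_0+\Pi]$ thus satisfies
$$|z_t-e^{\mathrm i\phi\tau_t}|\le2c+c^2+4/m\le5/m .$$
This interval contains an index congruent to $0$ and an index congruent to $s$ modulo $\Pi$. At these indices, $e^{\mathrm i\phi\tau_t}$ equals $1$ and $-1$, respectively. □
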